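# Learning noisy linear classifiers with few labels and small memory: a trichotomy for regular link functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which models of label noise allow linear classifiers to be learned online as cheaply as linear noise does. The expected label is a function of the margin, called the link. We consider *regular* links: they are within a constant factor of the identity, have positive slope near zero, and consist of finitely many pieces, each constant or strictly monotone at a polynomial rate. These links fall into three classes.

If the link has no constant piece, one selective sampler attains regret $\widetilde O(n^{1/(2+\alpha)})$ with $\widetilde O(n^{2/(2+\alpha)})$ queries on every instance distribution with low noise exponent $\alpha$. It is given the regularity constants but not the link. For fixed constants, its time per step, its memory and the hidden factors are polynomial in the dimension and in $\ln n$. If the link has constant pieces and they are all noiseless, the same regret is attained efficiently, but the product of regret and queries is $\Omega(n)$ in the worst case. If some constant piece is noisy, the best regret exponent of a one-pass learner with $n^\beta$ bits of memory, under a hard margin, is exactly $\min\{1/2,1-\beta\}$. Both lower bounds hold for a known link in dimension $O(\ln n)$, and they cover random classification noise.

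**Keywords** Selective sampling · Linear classification · Low noise · Unknown link function · Memory lower bounds

## 1 Introduction

An online classifier spends two resources besides time. It pays for the labels it requests, and it pays to remember what it has seen. Under low noise conditions one hopes to economize on both while approaching the Bayes risk faster than $n^{-1/2}$.

Cavallanti, Cesa-Bianchi and Gentile (2011) showed that this is possible under *linear noise*, where $\mathbb E[Y\mid\mathbf X]=\mathbf u^\top\mathbf X$. Regularized least squares (RLS) then converges at a fast rate while keeping one $d\times d$ matrix, and under a hard margin logarithmically many labels suffice. They adopted linear noise for the sake of efficiency. As they observed, the general methods with rate $N^{-(1+\alpha)/2}$ after $N$ queries had no known efficient implementation on arbitrary distributions.

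We ask which property of linear noise is responsible. Suppose that $\mathbb E[Y\mid\mathbf X]=\sigma(\mathbf u^\top\mathbf X)$ for a link $\sigma$. One might expect that $\sigma$ has to be known, or at least monotone, so that a convex loss is available. Within a broad class of links neither is needed. What matters is whether $\sigma$ has a *plateau*, that is, an interval of positive length on which it is constant. We call a plateau *noiseless* if its height is $\pm1$, and *noisy* otherwise.

### 1.1 Overview of results

All results concern the regular links of Definition 1. They include every piecewise analytic link for which $\sigma(z)/z$ lies between two positive constants. The table shows the worst-case behavior under a hard margin, in dimension of order $\ln n$.

| Link | Example | Regret with polylogarithmic memory | Queries for polylogarithmic regret, with any memory |
|---|---|---|---|
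| No plateau | linear, logistic, $\sin 3z$ | polylogarithmic | polylogarithmic |
| Only noiseless plateaus | $2z$ clipped to $[-1,1]$ | polylogarithmic | $n/\mathrm{polylog}(n)$ |
| A noisy plateau | random classification noise with a margin | exponent $1/2$ | $n/\mathrm{polylog}(n)$ |

Theorem 1 obtains the small-memory upper bounds from one algorithm. It is given the horizon, a bound on $\|\mathbf u\|$, the regularity constants, and the plateau heights if there are any. Without plateaus its average regret after $N$ queries is $\widetilde O(N^{-(1+\alpha)/2})$, where $\alpha$ is unknown. The hidden factors are polynomial in $d$ and $\ln n$, with a degree that depends on the regularity constants.

Theorem 2 shows that any plateau removes the worst-case label savings. Theorem 3 shows that a noisy plateau also removes fast rates for one-pass learners with little memory. Up to a factor $n^\nu$, with $\nu$ arbitrarily small, $\sqrt n$ bits are then no more useful than polylogarithmically many. Beyond $\sqrt n$ bits, it is optimal in the same sense to store a sample and minimize the empirical risk. No computational assumption is involved.

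### 1.2 Related work

For linear noise, Dekel et al. (2012) improved the bounds of Cavallanti et al. (2011) to regret $\widetilde O(n^{1/(2+\alpha)})$ with $\widetilde O(n^{2/(2+\alpha)})$ queries. Our query rule is modeled on theirs. Agarwal (2013) and Gentile et al. (2022) treat known, strongly monotone links. Sekhari et al. (2023) treat general classes through online regression and the eluder dimension, and leave efficiency beyond simple classes open. Their bounds scale with the regression regret, which is of order at least $n^{1/3}$ for an unknown increasing Lipschitz link. Zhang and Li (2021) allow more general noise but restrict the instance distribution.

Kalai and Sastry (2009) and Kakade et al. (2011) learn unknown monotone links passively, at nonparametric rates. To our knowledge Theorem 1 is new even for an unknown increasing bi-Lipschitz link.

Our algorithm combines two known devices. It chooses its forecast by defensive forecasting (Vovk et al. 2005), with the interpolation of Kakade and Foster (2008). Its potential function is that of the second-order Perceptron (Cesa-Bianchi et al. 2005). Theorem 2 adapts the familiar needle-in-a-haystack argument (Dasgupta 2005; Hanneke and Yang 2015).

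The result closest to Theorem 3 is due to Diakonikolas et al. (2023). They show that, under random classification noise, efficient statistical query algorithms and low-degree tests need a sample size quadratic in the inverse accuracy. Theorem 3 establishes this barrier for arbitrary one-pass learners, and locates the amount of memory at which it disappears.

Dagan et al. (2019) and Brown et al. (2022) prove memory bounds for linear prediction that are polynomial in the dimension, whereas ours is exponential in it. For parities, the line of work of Raz (2016) and Garg et al. (2021) has recently reached the optimal dependence on the noise (see Lyu and Huang 2026).

Our hard sources resemble the planted biclique distributions of Feldman et al. (2017). For these, Garg et al. (2026) bound the product of memory and sample size, while we need a sample bound that does not decay with the memory. Removing the low-degree part of a conjunction is related to the moment matching of Chen et al. (2020). The expansion in Lemma 4 follows the decomposition of branching programs used by Chattopadhyay et al. (2018) and Forbes and Kelley (2018). The counting step that follows it is similar in spirit to presampling (Unruh 2007).

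## 2 The selective sampling algorithm

At each step $t=1,\dots,n$ the sampler receives $\mathbf x_t\in\mathbb R^d$ with $\|\mathbf x_t\|\le1$. It predicts the label $y_t\in\{-1,+1\}$ and may then query it.

Our sampler estimates neither $\mathbf u$ nor $\sigma$. It announces a *level* $a_t\in[-1,1]$ as its forecast of the expected label. For each level in a grid it fits a low-degree polynomial to the residuals seen near that level. It then announces a level at which the fitted residual vanishes.

**Weights.** Let $\Pi\subset[-1,1]\setminus\{0\}$ be a finite set, which will be the set of plateau heights. Let $\Pi_0=\Pi\setminus\{-1,1\}$. With the convention $\mathrm{dist}(a,\emptyset)=\infty$, define

$$s(a)=\min\{1,\mathrm{dist}(a,\Pi_0)\},\qquad \rho(a,y)=\begin{cases}1&\text{if }\Pi=\emptyset,\\ |y-a|/2&\text{otherwise.}\end{cases}$$

Put $\underline\rho(a)=\min_y\rho(a,y)$ and $\omega(a)=s(a)\underline\rho(a)$. The functions $s$ and $\underline\rho$ are $1$-Lipschitz with values in $[0,1]$, and

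$$\omega(a)\le\min\{1,\mathrm{dist}(a,\Pi)\},\qquad (y-a)^2\le4\rho(a,y).\tag{1}$$

When there are no plateaus, all these weights equal $1$.

**Grid.** Given $h\in(0,1/4]$, we use a grid of $G=O(h^{-1}\ln n)$ multiples of $1/(2n)$ in $[-1,1]$. It contains $-1$, $0$ and $1$. For every $a$, the nearest grid points $a^-\le a\le a^+$ satisfy

$$|a-a^\pm|\le h|a|\omega(a)+1/n.\tag{2}$$

To construct it, let $\Pi^+=\Pi\cup\{-1,0,1\}$ and let $2\kappa$ be the smallest gap in $\Pi^+$. Each of $|a|$, $s(a)$ and $2\underline\rho(a)$ is at least $\mathrm{dist}(a,\Pi^+)$, and at most one of them is below $\kappa$. Hence $|a|\omega(a)\ge\frac{\kappa^2}{2}\mathrm{dist}(a,\Pi^+)$. For $\pi\in\Pi^+$ and $i\ge0$, take those points $\pi$ and $\pi\pm(1+h\kappa^2/2)^i/(2n)$ that lie in $[-1,1]$. Rounding each of them both up and down to a multiple of $1/(2n)$ gives (2).

**Features.** For a degree $k$, let $\varphi(\mathbf x)=(1,\mathbf x,\mathbf x^{\otimes2},\dots,\mathbf x^{\otimes k})\in\mathbb R^D$. Write $a=\lambda a^-+(1-\lambda)a^+$ with $\lambda\in[0,1]$, and set

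$$\Phi(\mathbf x,a)=\big(\lambda\mathbf e_{a^-}+(1-\lambda)\mathbf e_{a^+}\big)\otimes\varphi(\mathbf x)\in\mathbb R^{GD},$$

where the standard basis vectors $\mathbf e$ are indexed by the grid. Note that $\|\Phi\|^2\le k+1$.

> **Parameters:** $\Pi$, $k$, $h$, $\mu>0$, $K\ge1$.
> **Initialization:** $A=\mu I$, $\mathbf b=\mathbf 0$.
>
> For $t=1,\dots,n$:
> 1. Observe $\mathbf x_t$ and let $F(a)=\mathbf b^\top A^{-1}\Phi(\mathbf x_t,a)$.
> 2. Find $a_t\in[-1,1]$ such that $(y-a_t)F(a_t)\le1/n$ for both $y=\pm1$.
> 3. Predict $\widehat y_t=\mathrm{sgn}(a_t)$, with $\mathrm{sgn}(0)=1$. Let $\Phi_t=\Phi(\mathbf x_t,a_t)$ and $\ell_t=\Phi_t^\top A^{-1}\Phi_t$.
> 4. If $a_t^2s(a_t)^2\le K\ell_t$, query $y_t$, add $\rho(a_t,y_t)\Phi_t\Phi_t^\top$ to $A$, and add $(y_t-a_t)\Phi_t$ to $\mathbf b$.

**Fig. 1** The level sampler

Step 2 can always be carried out. If $F(1)\ge0$, take $a_t=1$. If $F(-1)\le0$, take $a_t=-1$. Otherwise $F$, which is continuous and piecewise linear, has a root.

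### 2.1 Computational issues

The state consists of $O((GD)^2)$ numbers. With rank-one updates of the inverse, a step takes $O((GD)^2)$ arithmetic operations.

The state is also small in bits. Let $k$ be fixed, let $1/\mu$ be an integer polynomial in $n$, and let the coordinates of the instances be fixed-point numbers with $O(\ln n)$ bits. Then $\|A^{-1}\mathbf b\|$ is polynomial in $n$, so the slack in step 2 lets us round $\lambda$ to $O(\ln n)$ bits. Every entry of $A$ and $\mathbf b$ can therefore be stored exactly in $O(\ln n)$ bits.

## 3 Probabilistic model, regular links and regret

A *source with link $\sigma$* is an i.i.d. sequence $(\mathbf X_t,Y_t)$ with $\|\mathbf X_t\|\le1$ and

$$\mathbb E[Y_t\mid\mathbf X_t]=\sigma(\Delta_t),\qquad \Delta_t=\mathbf u^\top\mathbf X_t\in[-1,1].$$

Here $\mathbf u$ is unknown and $\|\mathbf u\|\le U$ for an integer $U\ge1$.

**Definition 1** A link $\sigma:[-1,1]\to[-1,1]$ is *regular*, with constants $c_0\in(0,1]$ and integers $m,r\ge1$, if the following hold.

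- (L1) $\sigma(0)=0$, and $c_0\le\sigma(z)/z\le1/c_0$ for $z\ne0$.
- (L2) $\sigma(z)-\sigma(z')\ge c_0(z-z')$ for $-c_0\le z'<z\le c_0$.
- (L3) The interval $[-1,1]$ can be partitioned into at most $r$ intervals, each of which is a plateau or a *monotone piece*. On a monotone piece, $\sigma$ is monotone and $|\sigma(z)-\sigma(z')|\ge c_0|z-z'|^m$.

A regular link may jump and oscillate away from zero. Its set $\Pi$ of plateau heights is finite and does not contain $0$.

Suppose that $\sigma$ satisfies (L1) and has finitely many pieces, each analytic in a neighborhood of its closure. Then $\sigma$ is regular, possibly with a smaller $c_0$. Indeed, (L2) follows from the one-sided derivatives at zero. For (L3), split each nonconstant piece into intervals on which $\sigma$ is monotone and some derivative $\sigma^{(j)}$, $j\ge1$, is bounded away from zero. Then take the $j$th finite difference with step $|z-z'|/j$.

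By (L1) the Bayes classifier is $\mathrm{sgn}(\Delta_t)$. The expected cumulative regret is therefore

$$R_n=\sum_{t=1}^n\Big(\mathbb P(\widehat Y_t\ne Y_t)-\mathbb P(\mathrm{sgn}(\Delta_t)\ne Y_t)\Big)=\mathbb E\sum_{t:\,\widehat Y_t\Delta_t<0}|\sigma(\Delta_t)|.$$

We write $N_n$ for the expected number of queries.

**Assumption 1** (Mammen–Tsybakov) There are $c>0$ and $\alpha\ge0$ such that $\mathbb P(|\Delta_1|<\varepsilon)\le c\varepsilon^\alpha$ for all $\varepsilon>0$. The case $\alpha=\infty$ denotes a *hard margin*: $|\Delta_1|\ge\gamma$ almost surely, for some $\gamma>0$.

From now on, constants in $O(\cdot)$ may depend on $c_0,m,r,\Pi$ and on $c$ or $\gamma$.

**Theorem 1** *Let $\sigma$ be regular and $n\ge3$. Put $k=(m+1)(2r+1)$ and $\Lambda=d^{2k}\ln^4(nU)$. The parameters of the level sampler can be set from $n,d,U,c_0,m,r,\Pi$ alone, so that it keeps $O(\Lambda^2)$ numbers, performs $O(\Lambda^2)$ operations per step, and satisfies the following on every source with link $\sigma$ that obeys Assumption 1.*

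*(a) If $\sigma$ has no noisy plateau, then*
$$R_n=O\Big(\Lambda^{\frac{1+\alpha}{2+\alpha}}\,n^{\frac1{2+\alpha}}\Big).$$

*(b) If $\sigma$ has no plateau, then in addition*
$$N_n=O\Big(\Lambda^{\frac{2\alpha}{2+\alpha}}\,n^{\frac2{2+\alpha}}\Big).$$

*(c) In all cases, $R_n=O(\Lambda\sqrt n)$.*

*For $\alpha=\infty$, the bounds in (a) and (b) read $O(\Lambda)$ and $O(\Lambda^2)$.*

*Remark 1* For finite $\alpha$ the exponents of $n$ in (a) and (b) are optimal, by the usual two-point argument. Let $\mathbf X=(1,0)$ with probability $\varepsilon^\alpha$ and $\mathbf X=(0,1)$ otherwise, and let $\mathbf u=(\pm\varepsilon,1/2)$. A label of the first instance carries divergence $O(\varepsilon^2)$ between the two sources. Taking $\varepsilon$ to be a small multiple of $\max\{N^{-1/2},n^{-1/(2+\alpha)}\}$ shows that every sampler with $N$ queries has worst-case regret $\Omega(n\varepsilon^{1+\alpha})$.

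*Remark 2* The sampler needs no information about $\alpha$ or about the spectrum of the instances. The proof uses the instance distribution only to count the steps with a small margin.

## 4 Links with a plateau

A plateau permits a large set of instances whose labels say nothing about $\mathbf u$. A few instances of the opposite class can then be hidden among them. In both theorems below the learner may know the link.

**Theorem 2** *Let $\sigma$ be a regular link with a plateau. There are $C,\gamma>0$, depending only on $\sigma$, with the following property for $n\ge2$ and $d\ge C\ln n$. Suppose that a sampler has $N_n\le N$ on all sources with link $\sigma$, hard margin $\gamma$ and $\|\mathbf u\|\le9$. Then on one of these sources*
$$R_n\ge\frac{n}{C(N+1)}.$$

If the plateau is noiseless, a hidden instance is recognized as soon as its label is seen. If it is noisy, one label proves little, and the learner cannot tell which examples are worth keeping.

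A *learner with $B$ bits* sees every label and holds a state $S_t\in\{0,1\}^B$. Its prediction is a function of $(S_{t-1},\mathbf X_t)$, and its next state is a function of $(S_{t-1},\mathbf X_t,Y_t)$. These functions are arbitrary. They may depend on $t$, on $n$ and on a random tape that is not charged to the memory.

**Theorem 3** *Let $\sigma$ be a regular link with a noisy plateau, and let $\beta\in(0,1]$ and $\nu>0$. There are $\gamma=\gamma(\sigma)>0$ and $C=C(\sigma,\beta,\nu)$ such that the following holds for all large $n$. Every learner with at most $n^\beta$ bits has*
$$R_n\ge n^{\min\{1/2,\,1-\beta\}-\nu}$$
*on some source with link $\sigma$, hard margin $\gamma$, dimension $d\le C\ln n$ and $\|\mathbf u\|\le C$. The coordinates of its instances are fixed-point numbers with $O(\ln n)$ bits.*

*Remark 3* The exponent is exact on this class of sources. Theorem 1(c) and Sect. 2.1 give regret $\widetilde O(\sqrt n)$ with polylogarithmic memory. Alternatively, a learner can store examples until its memory is full, and always predict with an empirical risk minimizer over linear classifiers. When the Bayes classifier lies in a class of VC dimension $d$ and $|\mathbb E[Y\mid\mathbf X]|$ is bounded away from zero, the minimizer on $j\ge2$ examples has expected excess risk $O(d\ln j/j)$ (Massart and Nédélec 2006). This gives regret $\widetilde O(n^{1-\beta})$.

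*Remark 4* Take $\sigma(z)=(1-2\eta)\max\{-1,\min\{1,4z\}\}$ with $0<\eta<1/2$, and take $z_0=1/2$ in the proof. The hard sources are then linear classifiers with a constant geometric margin, whose labels are flipped independently with the known probability $\eta$. Thus Theorem 3 applies to random classification noise at every such rate.

*Remark 5* The degree of the polynomial in $d$ in Theorem 1 must grow with $r$. For $j\ge2$, take a piecewise linear regular link with $O(j)$ pieces and no plateau that has the same value at the points $-1+2i/(2j-1)$, $0\le i<j$. Let the instances $\mathbf x_E$ be scaled indicators of the $j$-subsets $E$ of $d-1$ coordinates, with a constant last coordinate. Choose $\mathbf u_0^\top\mathbf x_E=-1$ and $\mathbf u_{E'}^\top\mathbf x_E=-1+2|E\cap E'|/(2j-1)$. The proof of Theorem 2 then applies with $M=\binom{d-1}{j}$, so at most $M/2$ queries force regret $\Omega(n/M)$.

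## 5 Analysis

We prove the three theorems in order. One lemma used for Theorem 3 is proved in the Appendix.

### 5.1 Proof of Theorem 1

For each level $a$ we build a polynomial that has the sign of $\sigma-a$ and is dominated by it. The sampler keeps its residuals nearly uncorrelated with all such polynomials. This forces the polynomials to be small on the queried examples, and the query rule carries that conclusion over to the other examples.

**Lemma 1** *There is $c_1=c_1(c_0,m,r)\in(0,1]$ with the following property. For every $a\in[-1,1]$ there is a polynomial $p_a$ of degree at most $k$, whose coefficients have absolute sum at most $1$, such that for all $z\in[-1,1]$:*

*(i) $(\sigma(z)-a)\,p_a(z)\ge\omega(a)\,p_a(z)^2$;*

*(ii) $|p_a(z)|\ge c_1(|z|+|a|)$ whenever $az\le0$;*

*(iii) $c_1|z|\le|p_a(z)|+|a|$.*

*Proof* Suppose first that $|a|\le c_0^2/2$. Let $\zeta=\inf\{z\in[-c_0,c_0]:\sigma(z)\ge a\}$. By (L1), $\zeta$ lies between $c_0a$ and $a/c_0$. For $z\ne\zeta$, the sign of $\sigma(z)-a$ is that of $z-\zeta$.

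If $|z|\le c_0$, then $|\sigma(z)-a|\ge c_0|z-\zeta|$ by (L2). If $|z|>c_0$, then $|\sigma(z)-a|\ge c_0^2/2$ by (L1). Hence $p_a(z)=\frac{c_0^2}{4}(z-\zeta)$ satisfies (i). Claim (ii) follows from $|z-\zeta|\ge|z|+c_0|a|$ for $az\le0$. Claim (iii) follows from $|z|\le|z-\zeta|+|a|/c_0$.

Now let $a>c_0^2/2$; negative levels are symmetric. Put $\zeta_0=c_0a/2$. For $z\le\zeta_0$, (L1) gives $a-\sigma(z)\ge a/2\ge c_0^2/4$.

The closure of each monotone piece $E$ contains a point $\zeta_E$ such that $\sigma-a$ has constant sign on either side of $\zeta_E$ within $E$, and
$$|\sigma(z)-a|\ge c_0|z-\zeta_E|^m\qquad(z\in E).$$
For an increasing piece, take $\zeta_E=\inf\{z\in E:\sigma(z)\ge a\}$, or the right endpoint if this set is empty. The inequality follows by applying (L3) to $z$ and to points $z'$ that approach $\zeta_E$ from the side of $z$. Decreasing pieces are handled in the same way.

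Let $\mathcal R$ consist of $\zeta_0$ and of all points $\zeta_E$ and endpoints of pieces that exceed $\zeta_0$. Then $|\mathcal R|\le2r+1$. On each component of $[-1,1]\setminus\mathcal R$, the function $\sigma-a$ has constant sign or vanishes. Going from left to right, choose a global sign and exponents $m_\zeta\in\{m,m+1\}$ so that
$$p_a(z)=\pm\,c_0^2\,2^{-k-2}\prod_{\zeta\in\mathcal R}(z-\zeta)^{m_\zeta}$$
satisfies $(\sigma-a)p_a\ge0$ everywhere.

The coefficients of $p_a$ have absolute sum at most $c_0^2/4$. Also, $|p_a(z)|\le c_0|z-\zeta|^m$ for every $\zeta\in\mathcal R$. It follows that $|p_a|\le|\sigma-a|$ for $z\le\zeta_0$. The same holds for $z>\zeta_0$ in a monotone piece $E$, by taking $\zeta=\max\{\zeta_0,\zeta_E\}$. On a plateau, (1) gives $\omega(a)|p_a|\le\omega(a)\le|\sigma-a|$. This proves (i).

For $z\le0$, every factor satisfies $|z-\zeta|\ge\zeta_0\ge c_0^3/4$, which gives (ii). Finally, (iii) follows from $|z|\le2|a|/c_0^2$. □

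The next lemma accounts for the grid and for the weights.

**Lemma 2** *Let $a,z\in[-1,1]$ and $a'\in\{a^-,a^+\}$. Let $Y\in\{-1,1\}$ have mean $\sigma(z)$. Define*
$$q=\big(s(a')+n^{-1/2}\big)p_{a'}(z),\qquad g=(\sigma(z)-a')\,q\ge0.$$
*Then*
$$\mathbb E[\rho(a,Y)]\,q^2\le8g+14/n,\tag{3}$$
$$(\sigma(z)-a)\,q\ge g/2-16h^2\underline\rho(a)\,a^2s(a)^2-4/n.\tag{4}$$

*Proof* Write $e=|a-a'|$, $p=p_{a'}(z)$ and $\sigma=\sigma(z)$. A prime on $s$, $\underline\rho$ or $\omega$ denotes its value at $a'$, and no prime denotes its value at $a$. Put $\widetilde s=s'+n^{-1/2}$. We have $|q|\le2$, and $g\ge\widetilde s\,\omega'p^2$ by Lemma 1(i).

By (2), $e\le(\underline\rho'+e)/4+1/n$, so $e\le\underline\rho'+2/n$. If $\Pi\ne\emptyset$, then
$$\mathbb E[\rho(a,Y)]=\frac{1-a\sigma}{2}\le\frac{1-a'^2+|\sigma-a'|+e}{2}\le3\underline\rho'+|\sigma-a'|+\frac2n.$$
The final bound is trivially true when $\Pi=\emptyset$. Moreover,
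$$\underline\rho'q^2\le2\underline\rho's'^2p^2+2/n\le2g+2/n,\qquad |\sigma-a'|\,q^2\le2g.$$
Together with $q^2\le4$, these inequalities give (3).

For (4), note that $(\sigma-a)q\ge g-e|q|$. If $h|a|\omega\le1/n$, then $e|q|\le4/n$ and we are done. Otherwise $e\le2h|a|\omega\le\omega/2$. This implies $s/2\le s'\le3s/2$ and $\underline\rho'\ge\underline\rho/2$, hence $\omega'\ge\omega/4>0$. Therefore
$$e|q|\le\widetilde s\Big(\frac{\omega'p^2}{2}+\frac{e^2}{2\omega'}\Big)\le\frac g2+8h^2a^2\underline\rho\,s\,\widetilde s.$$
Since $s\widetilde s\le2s^2+1/(2n)$, we obtain (4). □

We now set the parameters. Let
$$\mu=\frac1{20nU^{2k}},\qquad L=GD\ln\Big(1+\frac{n(k+1)}{\mu}\Big),\qquad K=\frac{4C_0L}{c_1^2},\qquad h=\frac1{C_1D\ln^2(nU)},$$
where $C_0=2^{16}$. As $G=O(h^{-1}\ln n)$, a sufficiently large constant $C_1$ ensures $h\le1/4$ and $h^2K\le1$. Then $GD\le L=O(\Lambda)$, which gives the claims on time and memory. Note also that $L\ge\ln n\ge1$.

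Let $\boldsymbol\theta\in\mathbb R^{GD}$ have one block for each grid point $a'$. If $(s(a')+n^{-1/2})p_{a'}(z)=\sum_j\kappa_jz^j$, that block is $(\kappa_j\mathbf u^{\otimes j})_{0\le j\le k}$. Each block has norm at most $2U^k$, and $G\le5n$, so $\mu\|\boldsymbol\theta\|^2\le1$.

Let $q_t^\pm$ and $g_t^\pm$ be the quantities of Lemma 2 for $z=\Delta_t$ and $a'=a_t^\pm$. Let $q_t$ and $g_t$ be their averages with the interpolation weights of $a_t$. Then $q_t=\boldsymbol\theta^\top\Phi_t$. Write $\mathcal Q$ for the set of queried steps, $\rho_t=\rho(a_t,Y_t)$, and $A_n,\mathbf b_n$ for the final state.

**Lemma 3** *We always have*
$$\sum_{t\in\mathcal Q}\rho_t\,a_t^2s(a_t)^2\le2KL.\tag{5}$$
*With probability at least $1-1/n$, we also have*
$$\boldsymbol\theta^\top A_n\boldsymbol\theta+\sum_{t\in\mathcal Q}g_t\le C_0L.\tag{6}$$

*Proof* An update multiplies $\det A$ by $1+\rho_t\ell_t$. Hence
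$$\sum_{t\in\mathcal Q}\frac{\rho_t\ell_t}{1+\rho_t\ell_t}\le\ln\det(A_n/\mu)\le L.\tag{7}$$
On a queried step,
$$\rho_ta_t^2s(a_t)^2\le\min\{1,K\rho_t\ell_t\}\le\frac{2K\rho_t\ell_t}{1+\rho_t\ell_t},$$
and (5) follows.

Consider an update from $(A,\mathbf b)$ to $(A',\mathbf b')$. We have $A'^{-1}\preceq A^{-1}$ and $A'^{-1}\Phi_t=A^{-1}\Phi_t/(1+\rho_t\ell_t)$. Thus
$$\mathbf b'^\top A'^{-1}\mathbf b'\le\mathbf b^\top A^{-1}\mathbf b+\frac{2(Y_t-a_t)F(a_t)+(Y_t-a_t)^2\ell_t}{1+\rho_t\ell_t}.$$
By step 2, (1) and (7), it follows that $\mathbf b_n^\top A_n^{-1}\mathbf b_n\le2+4L\le6L$.

For $t\in\mathcal Q$ put
$$W_t=(Y_t-a_t)q_t-\rho_tq_t^2/32,$$
and let $\Theta=\boldsymbol\theta^\top A_n\boldsymbol\theta$. We have $\sum_{\mathcal Q}\rho_tq_t^2\ge\Theta-1$. By the Cauchy–Schwarz inequality,
$$\sum_{t\in\mathcal Q}(Y_t-a_t)q_t=\boldsymbol\theta^\top\mathbf b_n\le\sqrt{6L\Theta}\le\Theta/64+96L.$$
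Consequently
$$\sum_{t\in\mathcal Q}W_t\le-\Theta/64+96L+1.\tag{8}$$

For a lower bound, let $\mathbb E_t$ condition on the past and on $\mathbf X_t$. This fixes $a_t$ and the decision to query. We have $|W_t|\le5$, and $W_t^2\le9\rho_tq_t^2$ by (1). Put $\epsilon_t=16h^2\underline\rho(a_t)a_t^2s(a_t)^2$. Averaging (3) and (4) over $a_t^\pm$, and using the convexity of the square, gives
$$\mathbb E_tW_t\ge g_t/4-\epsilon_t-5/n,\qquad \mathbb E_tW_t^2\le72g_t+126/n.$$
Since $e^x\le1+x+x^2$ for $x\le1$,
$$\mathbb E_t\,e^{-W_t/576}\le\exp\Big(-\frac{g_t/8-\epsilon_t-6/n}{576}\Big).$$
We apply Markov's inequality to the resulting supermartingale. With probability at least $1-1/n$,
$$\sum_{t\in\mathcal Q}W_t\ge\frac18\sum_{t\in\mathcal Q}g_t-\sum_{t\in\mathcal Q}\epsilon_t-6-576\ln n.$$
By (5), $\sum_{\mathcal Q}\epsilon_t\le32h^2KL\le32L$. Comparing with (8) gives $\Theta/64+\frac18\sum_{\mathcal Q}g_t\le711L$, which implies (6). □

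We can now prove the theorem. The failure of (6) adds at most $1$ to $R_n$ and to $N_n$, so assume that (6) holds. Call step $t$ *wrong* if $\widehat Y_t\Delta_t<0$.

*Every wrong step is queried.* On a wrong step $a_t\Delta_t\le0$. Since $0$ is a grid point, $a_t^\pm\Delta_t\le0$ as well. By Lemma 1(i) and (ii), both values $p_{a_t^\pm}(\Delta_t)$ have the sign of $\Delta_t$ and magnitude at least $c_1(|\Delta_t|+|a_t^\pm|)$. By (2), $s(a_t^\pm)+n^{-1/2}\ge s(a_t)/2$. Hence
$$|q_t|\ge c_1s(a_t)|a_t|/2.$$
The matrix $A$ only increases, so the Cauchy–Schwarz inequality and (6) give $q_t^2\le C_0L\ell_t$. Therefore $a_t^2s(a_t)^2\le K\ell_t$, as claimed.

The same estimates, with (L1), show that on a wrong step
$$g_t^\pm\ge c_0c_1\big(s(a_t^\pm)+n^{-1/2}\big)\big(|\Delta_t|+|a_t^\pm|\big)^2.\tag{9}$$

*Part (a).* Here $s\equiv1$, so (6) and (9) give $\sum_{\text{wrong}}\Delta_t^2=O(L)$. Recall that $|\sigma(\Delta_t)|\le|\Delta_t|/c_0$. Separating the steps with $|\Delta_t|<\varepsilon$ from the others yields
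$$R_n=O\big(n\varepsilon^{1+\alpha}+L/\varepsilon+1\big).$$
Take $\varepsilon=(L/n)^{1/(2+\alpha)}$. Under a hard margin, take $\varepsilon=\gamma$, and the first term is absent.

*Part (b).* All weights now equal $1$, so $p_{a_t^\pm}(\Delta_t)^2\le g_t^\pm$ by Lemma 1(i). By (2), $|a_t^\pm|\le2|a_t|+1/n$. Lemma 1(iii) then gives
$$c_1^2\Delta_t^2\le2g_t+16a_t^2+4/n^2.$$
By (5) and (6), $\sum_{\mathcal Q}\Delta_t^2=O(L^2)$. Hence $N_n=O(n\varepsilon^\alpha+L^2/\varepsilon^2+1)$. Take $\varepsilon=(L^2/n)^{1/(2+\alpha)}$, or $\varepsilon=\gamma$ under a hard margin.

*Part (c).* Either $|a_t^\pm|\ge\kappa$ or $s(a_t^\pm)\ge\kappa$. So on a wrong step (9) gives
$$g_t\ge c_0c_1\kappa^2\min\{\Delta_t^2,n^{-1/2}\}.$$
If $|\Delta_t|\ge n^{-1/2}$, the minimum is at least $|\Delta_t|/\sqrt n$. By (6), these steps contribute $O(L\sqrt n)$ to the regret. The other steps contribute $O(\sqrt n)$. □

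### 5.2 Proof of Theorem 2

The following setup serves both lower bounds. Choose $z_0\ne0$ in the interior of a plateau. Choose $\delta\in(0,1/4]$ such that $z_0(1-2w)$ lies in that plateau whenever $|w|\le\delta$. Put $\gamma=|z_0|/2$. For $\xi\in\{-1,1\}^{d-1}$ define the instance
$$\mathbf x(\xi)=(\xi/H,\ 1/2),$$
where $H$ is the least power of two that is at least $2\sqrt{d-1}$. Then $\|\mathbf x(\xi)\|\le1$.

We may assume $N\le n$. Let $M=\lceil2N\rceil+1$. By Hoeffding's inequality and a union bound, for $d\ge C\ln n$ there are $\xi_1,\dots,\xi_M$ with $|\xi_i^\top\xi_j|\le\delta(d-1)$ for all $i\ne j$. Let $\mathbf X_t$ be uniform on the points $\mathbf x_i=\mathbf x(\xi_i)$. Consider the targets
$$\mathbf u_0=(\mathbf 0,\,2z_0),\qquad \mathbf u_i=\Big(-\frac{2z_0H}{d-1}\,\xi_i,\ 2z_0\Big)\quad(1\le i\le M).$$
All of them have norm at most $9$ and hard margin $\gamma$. The margin $\mathbf u_i^\top\mathbf x_j$ lies in the plateau unless $j=i$, in which case it equals $-z_0$.

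Let $\mathbb P_i$ refer to the target $\mathbf u_i$, and let $R$ be the largest regret over the $M+1$ sources. Let $E_t$ be the event that $\widehat Y_t=\mathrm{sgn}(z_0)$ and that $\mathbf X_t$ differs from all instances queried before step $t$.

Under $\mathbb P_0$, the expected number of predictions other than $\mathrm{sgn}(z_0)$ is at most $R/(c_0\gamma)$. The probability that $\mathbf X_t$ was queried earlier is at most $N/M\le1/2$. Thus
$$\sum_{t=1}^n\mathbb P_0(E_t)\ge\frac n2-\frac{R}{c_0\gamma}.$$
Sources $0$ and $i$ differ only in the label distribution of $\mathbf x_i$. They therefore give the same probability to $E_t\cap\{\mathbf X_t=\mathbf x_i\}$. Under source $i$, this event costs regret at least $c_0\gamma$. Summing over $i$ and $t$ gives $MR\ge c_0\gamma n/2-R$, which proves the theorem. □

### 5.3 Proof of Theorem 3

The proof rests on a general lemma. It says that, on a family of nearly uncorrelated distributions, a learner with $B$ bits knows little more than it would by storing $O(B)$ examples chosen blindly.

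Let $P$ be a distribution on a finite set of examples. Let $P_v=(1+f_v)P$ be distributions indexed by a finite set $V$, and let $\mathbb E_v$ denote the uniform average over $V$. For examples $Z_1,\dots,Z_n$ and $I\subseteq\{1,\dots,n\}$, write $F_I(v)=\prod_{i\in I}f_v(Z_i)$.

**Lemma 4** *Let $n,J\ge2$ be integers, suppose that $|f_v|\le b$ with $b\ge1$, and put $M=(nb)^J$. Assume that:*

*(H1) $\mathbb E_v\mathbb E_{v'}\big|\mathbb E_P[f_vf_{v'}]\big|\le M^{-12}$;*

*(H2) with probability at least $1-M^{-6}$ under $P^n$, we have $\mathbb E_v|F_I(v)|\le\tau^{|I|}$ for all $I$ with $1\le|I|\le J$.*

*Consider a deterministic learner with $B$ bits, and suppose that $w=J(B+2)$ satisfies $w\tau\le1/2$. Then, for every $t\le n$ and every $\Psi:\{0,1\}^B\times V\to[0,1]$,*
$$\big|\mathbb E_v\mathbb E_{P_v}\Psi(S_t,v)-\mathbb E_v\mathbb E_P\Psi(S_t,v)\big|\le2w\tau+n(w\tau)^J+2/n.$$

We bound the average regret over a finite family of sources, so we may fix the learner's random tape. More memory can only help, so we may assume $\beta\ge1/2$. We may also assume $\nu\le1$. Put $\nu'=\nu/4$ and
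$$\vartheta=n^{-\beta-3\nu'}\ge n^{-2}.$$
Take $z_0,\delta,\gamma$ and $\mathbf x(\xi)$ as in Sect. 5.2, using a noisy plateau. Constants below may depend on $\sigma$, $\beta$ and $\nu$.

**The sources.** Split $\xi$ into $T=\lceil6\delta^{-2}\ln n\rceil$ blocks of $Q$ bits, where the constant $Q$ is chosen later. Thus $d=TQ+1$. An index $v$ selects a position and a sign in each block. Let $\xi_v\in\{-1,1\}^T$ list the selected bits multiplied by their signs, and let $\bar\xi_v$ be their mean. There is a vector $\mathbf u_v$ with
$$\mathbf u_v^\top\mathbf x(\xi)=z_0(1-2\bar\xi_v),\qquad\|\mathbf u_v\|^2\le4+4H^2/T\le4+64Q.$$

The source $D_v$ is a mixture. With probability $1-\vartheta$, the vector $\xi$ is uniform subject to $|\bar\xi_v|\le\delta$. With probability $\vartheta$, it is uniform subject to $\bar\xi_v=1$. Labels follow the link. Their mean is $\pi_0=\sigma(z_0)\in(-1,1)$ in the first case and $\pi_1=\sigma(-z_0)$ in the second. This source has hard margin $\gamma$.

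**Nearby distributions with small correlations.** Under the reference distribution $P$, let $\xi$ be uniform and let $Y$ be independent of $\xi$ with mean $\pi_0$. Hoeffding's inequality gives $P(|\bar\xi_v|>\delta)\le n^{-2}$. Hence $D_v$ is within total variation $n^{-2}$ of the distribution $D_v'$ whose density with respect to $P$ is
$$1-\vartheta+\vartheta\,\phi(y)\,\psi(\xi_v),\qquad\text{where}\quad\phi(y)=\frac{1+\pi_1y}{1+\pi_0y},\quad\psi(e)=\prod_{j=1}^T(1+e_j).$$
Since the plateau is noisy, $0\le\phi\le\phi_*=2/(1-|\pi_0|)<\infty$.

Expand $\psi$ into its $2^T$ monomials. Let $\psi^{\rm lo}$ collect those of degree at most $\varepsilon_0T$, and let $\psi^{\rm hi}=\psi-\psi^{\rm lo}$. Choose the constant $\varepsilon_0\in(0,1)$ so small that
$$|\psi^{\rm lo}|\le(\mathrm e/\varepsilon_0)^{\varepsilon_0T}\le n^{\nu'}.\tag{10}$$
Define $f_v(\xi,y)=\vartheta\phi(y)\psi^{\rm hi}(\xi_v)$. This function has mean zero under $P$. For large $n$,
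$$1+f_v\ge1-\vartheta\phi_*n^{\nu'}\ge1/2,\qquad|f_v|\le b:=2^T.$$
So $P_v=(1+f_v)P$ is a distribution.

The densities of $D_v'$ and $P_v$ differ by $\vartheta(\phi\psi^{\rm lo}-1)$. Because $\beta\ge1/2$,
$$\chi^2(D_v'\,\|\,P_v)\le2\vartheta^2(\phi_*n^{\nu'}+1)^2=O(n^{-1-4\nu'}).$$
The Kullback–Leibler divergence is at most $\chi^2$, so Pinsker's inequality gives
$$\|D_v^n-P_v^n\|_{\rm TV}=o(1)\quad\text{uniformly in }v.\tag{11}$$

**Checking (H1).** Let $J=\lceil3/\nu'\rceil$. Since $n\le2^T$, we have $M\le2^{2JT}$. Distinct monomials in $\xi$ are orthogonal under $P$. Therefore $\mathbb E_P[f_vf_{v'}]=0$ unless $v$ and $v'$ select the same position in more than $\varepsilon_0T$ blocks. This happens with probability at most $2^TQ^{-\varepsilon_0T}$. The left side of (H1) is thus at most $2^{3T}Q^{-\varepsilon_0T}$, and (H1) holds once $Q^{\varepsilon_0}\ge2^{24J+3}$.

**Checking (H2).** Let $\xi^1,\dots,\xi^n$ be independent and uniform, and fix $I$ with $1\le|I|\le J$. Let $\Gamma_j$ be the fraction of positions in block $j$ at which all $\xi^i$, $i\in I$, agree. Let $\bar\Gamma$ be the mean of the $\Gamma_j$. By the inequality of arithmetic and geometric means,
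$$\mathbb E_v\prod_{i\in I}\psi(\xi^i_v)=\prod_{j=1}^T2^{|I|-1}\Gamma_j\le\big(2^{|I|-1}\bar\Gamma\big)^T.\tag{12}$$
The variable $TQ\bar\Gamma$ is binomial with success probability $2^{1-|I|}$. By Hoeffding's inequality, $\bar\Gamma\le2^{1-|I|}+\varepsilon_02^{-J}$ except with probability at most $\exp(-2\varepsilon_0^24^{-J}TQ)$.

For a large enough constant $Q$, this holds for all of the at most $n^J$ sets $I$ with probability at least $1-M^{-6}$. On that event (12) is at most $\mathrm e^{\varepsilon_0T}$, which is at most $n^{\nu'}$ by (10). Now use $|f_v|\le\vartheta\phi_*(\psi+n^{\nu'})$ and expand the product over $I$. We get
$$\mathbb E_v|F_I(v)|\le n^{\nu'}\big(\vartheta\phi_*(1+n^{\nu'})\big)^{|I|}\le\tau^{|I|},\qquad\text{where }\tau=2\phi_*n^{-\beta-\nu'}.$$
As $B\le n^\beta$, we have $w\tau=O(n^{-\nu'})$. The bound of Lemma 4 is therefore $o(1)$.

**From states to regret.** Fix a step $t$. For a state $S$, let $\mathcal A_S$ be the set of $\xi$ on which the learner predicts $-\mathrm{sgn}(z_0)$ at step $t$. Set $\Psi(S,v)=1$ if this classifier disagrees with the Bayes classifier of $D_v$ with $D_v$-probability less than $\vartheta/4$. Set $\Psi(S,v)=0$ otherwise.

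If $\Psi(S,v)=1$, the two components of $D_v$ give, for large $n$,
$$P(\mathcal A_S\mid\bar\xi_v=1)>3/4,\qquad P(\mathcal A_S)\le\vartheta/2+n^{-2}\le2\vartheta.$$
Because the signs in $v$ are uniform, $\mathbb E_v\psi(\xi_v)=1$ for every $\xi$. Hence $\mathbb E_vP(\mathcal A_S\mid\bar\xi_v=1)=P(\mathcal A_S)$. By Markov's inequality, $\mathbb E_v\Psi(S,v)\le3\vartheta$ for every $S$.

Under $P$ the state does not depend on $v$, so $\mathbb E_v\mathbb E_P\Psi(S_{t-1},v)\le3\vartheta$. Lemma 4 and (11) then give $\mathbb E_v\mathbb E_{D_v}\Psi(S_{t-1},v)=o(1)$, uniformly in $t$ and in the learner. Each disagreement with the Bayes classifier costs at least $c_0\gamma$. For large $n$, the regret averaged over $v$ is therefore at least
$$\frac n2\cdot\frac\vartheta4\cdot c_0\gamma\ \ge\ n^{1-\beta-\nu}.\qquad\square$$

## 6 Conclusions and open problems

Among regular links, the benefits of linear noise come from the absence of plateaus. Without a plateau, an efficient sampler attains the optimal exponents for regret and queries, even if the link is unknown and not monotone. Any plateau removes the worst-case label savings. A noisy plateau also makes one-pass learning at a fast rate require memory polynomial in the horizon.

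Three questions remain.

1. We have not optimized the dependence on $d$ in Theorem 1, and we make no claim about practical performance. Can an unknown increasing bi-Lipschitz link be handled with the same dependence on $d$ as linear noise?
2. The trade-off of Theorem 3 is matched under a hard margin. For finite $\alpha$, the natural guess for the exponent is $\max\{1/(2+\alpha),\min\{1/2,1-\beta\}\}$. We have not proved the upper bound when $\beta>1/2$.
3. The classification does not cover links with infinitely many pieces, or links that behave like $\mathrm{sgn}(z)|z|^p$ near zero with $p\ne1$.

## Appendix

We prove Lemma 4. The claim is trivial for $t=0$, so let $t\ge1$. Write $\langle\chi,F\rangle=\mathbb E_v[\chi(v)F(v)]$. All sets $I$ below are nonempty subsets of $\{1,\dots,t\}$ of size at most $J$. There are at most $n^J$ of them.

**Expansion.** Expand the likelihood ratio, and group the terms of degree at least $J$ by their first $J$ indices:
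$$\prod_{i\le t}(1+f_v(Z_i))=1+\sum_{|I|<J}F_I(v)+\sum_{|I|=J}F_I(v)\prod_{\max I<i\le t}(1+f_v(Z_i)).$$
Let $\Psi_i(S,v)\in[0,1]$ be the expectation of $\Psi(S_t,v)$ when the learner is in state $S$ after step $i$ and the later examples are drawn from $P_v$. In particular $\Psi_t=\Psi$.

Multiply the identity by $\Psi(S_t,v)$, take expectations under $P$, and average over $v$. The difference to be bounded becomes
$$\mathbb E_P\bigg[\sum_{|I|<J}\big\langle\Psi_t(S_t,\cdot),F_I\big\rangle+\sum_{i\le t}\ \sum_{|I|=J,\ \max I=i}\big\langle\Psi_i(S_i,\cdot),F_I\big\rangle\bigg].\tag{13}$$
The functions $\Psi_i(S,\cdot)$ form a family $\mathcal F$ of at most $n2^B$ members. This family does not depend on the examples.

**Few examples matter to each function.** For any fixed $\chi:V\to[-1,1]$ and $Z\sim P$, the Cauchy–Schwarz inequality and (H1) give
$$\mathbb E\,\big|\mathbb E_v[\chi(v)f_v(Z)]\big|\le\Big(\mathbb E_v\mathbb E_{v'}\big[\chi(v)\chi(v')\,\mathbb E_P[f_vf_{v'}]\big]\Big)^{1/2}\le M^{-6}.\tag{14}$$

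Fix $\chi\in\mathcal F$, and call $I$ *significant* if $|\langle\chi,F_I\rangle|>n^{-J-1}$. Take $i\in I$ and condition on all examples other than $Z_i$. Apply (14) to $\chi F_{I\setminus\{i\}}/b^J$, where $F_\emptyset=1$. By Markov's inequality, $I$ is significant with conditional probability at most
$$b^JM^{-6}n^{J+1}\le M^{-4}.$$

Call $I_1,\dots,I_{B+3}$ a *chain* if each set contains an index that belongs to none of the earlier sets. The new index of the last set does not affect whether the earlier sets are significant. By induction, a given chain consists entirely of significant sets with probability at most $M^{-4(B+3)}$.

There are at most $M^{B+3}$ chains. Hence the probability that some $\chi\in\mathcal F$ has a significant chain is at most
$$n2^BM^{-3(B+3)}\le M^{-6}.$$
If $\chi$ has no significant chain, the union of its significant sets has at most $J(B+2)=w$ elements. Otherwise we could build such a chain greedily.

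**Summation.** Outside an event of probability at most $2M^{-6}$, the bounds in (H2) hold and no member of $\mathcal F$ has a significant chain. Each member then has at most $w^j$ significant sets of size $j$, and each of these contributes at most $\tau^j$ in absolute value. This holds for all members at once, and so for those selected by the states in (13).

The significant sets therefore contribute at most $\sum_{j\ge1}(w\tau)^j\le2w\tau$ to the first sum in (13), and at most $n(w\tau)^J$ to the second. All other sets together contribute at most $n^J\cdot n^{-J-1}=1/n$.

The bracket in (13) never exceeds $n^Jb^J=M$ in absolute value. The exceptional event thus contributes at most $2M^{-5}\le1/n$. Adding these terms proves the lemma. □

## References

Agarwal, A. (2013). Selective sampling algorithms for cost-sensitive multiclass prediction. In *Proceedings of ICML*.

Brown, G., Bun, M., & Smith, A. (2022). Strong memory lower bounds for learning natural models. In *Proceedings of COLT*.

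Cavallanti, G., Cesa-Bianchi, N., & Gentile, C. (2011). Learning noisy linear classifiers via adaptive and selective sampling. *Machine Learning*, *83*, 71–102.

Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2005). A second-order Perceptron algorithm. *SIAM Journal on Computing*, *34*(3), 640–668.

Chattopadhyay, E., Hatami, P., Reingold, O., & Tal, A. (2018). Improved pseudorandomness for unordered branching programs through local monotonicity. In *Proceedings of STOC*.

Chen, S., Koehler, F., Moitra, A., & Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. In *Proceedings of NeurIPS*.

Dagan, Y., Kur, G., & Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. In *Proceedings of COLT*.

Dasgupta, S. (2005). Coarse sample complexity bounds for active learning. In *Proceedings of NIPS*.

Dekel, O., Gentile, C., & Sridharan, K. (2012). Selective sampling and active learning from single and multiple teachers. *Journal of Machine Learning Research*, *13*, 2655–2697.

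Diakonikolas, I., Diakonikolas, J., Kane, D. M., Wang, P., & Zarifis, N. (2023). Information-computation tradeoffs for learning margin halfspaces with random classification noise. In *Proceedings of COLT*. arXiv:2306.16352.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, *64*(2).

Forbes, M. A., & Kelley, Z. (2018). Pseudorandom generators for read-once branching programs, in any order. In *Proceedings of FOCS*.

Garg, S., Kothari, P. K., Liu, P., & Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320.

Garg, S., Hastings, J., Pabbaraju, C., & Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Gentile, C., Wang, Z., & Zhang, T. (2022). Fast rates in pool-based batch active learning. arXiv:2202.05448.

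Hanneke, S., & Yang, L. (2015). Minimax analysis of active learning. *Journal of Machine Learning Research*, *16*, 3487–3602.

Kakade, S. M., & Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, *74*(1), 115–130.

Kakade, S. M., Kalai, A. T., Kanade, V., & Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. In *Proceedings of NIPS*.

Kalai, A. T., & Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. In *Proceedings of COLT*.

Lyu, Z., & Huang, Z. (2026). Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783.

Massart, P., & Nédélec, É. (2006). Risk bounds for statistical learning. *The Annals of Statistics*, *34*(5), 2326–2366.

Raz, R. (2016). Fast learning requires good memory: a time-space lower bound for parity learning. In *Proceedings of FOCS*.

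Sekhari, A., Sridharan, K., Sun, W., & Wu, R. (2023). Selective sampling and imitation learning via online regression. arXiv:2307.04998.

Unruh, D. (2007). Random oracles and auxiliary input. In *Proceedings of CRYPTO*.

Vovk, V., Takemura, A., & Shafer, G. (2005). Defensive forecasting. In *Proceedings of AISTATS*.

Zhang, C., & Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. In *Proceedings of COLT*.
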